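# One Bit per Entry Suffices: Optimal Full Expressiveness of SimplE

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor factorization models represent a knowledge graph through vectors assigned to its entities and relations. Kazemi and Poole proved that their model SimplE represents any ground truth with $n$ entities, $m$ relations and $\gamma$ facts using real vectors of size $\min(nm,\gamma+1)$. We show that vectors with entries in $\{-1,+1\}$ and size $O(D)$ suffice, where
$$D=\min\big(\gamma^{2/3},\ \sqrt{\gamma m},\ n^2\big).$$
Up to an absolute constant, this size is optimal even among real-valued models. The construction also has the best possible margin. Separating true from false triples with margin $\mu\ge1$ takes size $\Theta(D+\mu\sqrt D)$, whether the entries are signs or arbitrary numbers in $[-1,1]$. For ground truths of density at most $k$, we determine the optimal binary size to be $\Theta(k\log(2D/k)+\mu\sqrt k)$. The embeddings can be found in randomized polynomial time, and they can satisfy the parameter ties for symmetric and inverse relations.

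## 1 Introduction

A knowledge graph is a collection of (*head*, *relation*, *tail*) triples. An embedding model gives each triple a score, and the model is *fully expressive* if its scores can separate any set of triples from the rest. The embedding size needed for this governs both the memory of the model and the cost of a prediction.

For SimplE, Kazemi and Poole [1, Proposition 1] proved that size $\min(nm,\gamma+1)$ is sufficient. Size alone, however, is an incomplete measure of cost. A short real vector may need many bits per entry, and its predictions may depend on very small differences between scores. One would expect a price in size for limiting the precision or for requiring a large gap between scores.

In this paper we show that, in the worst case, this price is a constant factor. We prove that SimplE with entries $\pm1$: 1- is fully expressive at a size that real-valued embeddings cannot improve, 2- attains at that size the largest possible margin, 3- admits a tight bound for every density of the ground truth, and 4- keeps these guarantees when symmetry and inversion are imposed by parameter tying. All optimality statements hold up to absolute constants, with no hidden logarithmic factors.

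## 2 Background and Notation

Let $\mathcal E$ be a set of $n$ entities and $\mathcal R$ a set of $m$ relations. A **ground truth** is a set $\zeta\subseteq\mathcal E\times\mathcal R\times\mathcal E$, whose members are **facts**. We write $x\cdot y$ for the dot product, $\langle x,w,y\rangle=\sum_l x[l]w[l]y[l]$, and $[x;y]$ for concatenation. Logarithms are natural, and $c,C,C_0,K$ denote positive absolute constants.

A **CP model** of size $d$ has vectors $h_e,t_e,w_r\in\mathbb R^d$ and score $\psi(e,r,e')=\langle h_e,w_r,t_{e'}\rangle$. A **SimplE model** of size $d$ has vectors $h_e,t_e,v_r,v_{r^{-1}}\in\mathbb R^d$ and score
$$\phi(e,r,e')=\tfrac12\big(\langle h_e,v_r,t_{e'}\rangle+\langle h_{e'},v_{r^{-1}},t_e\rangle\big).$$

A model **represents** $\zeta$ if its score is positive on facts and negative on all other triples. It has **margin** $\mu$ if, in addition, every score has absolute value at least $\mu$. Its **relative margin** is the smallest absolute score divided by its size. A model is **bounded** if its entries lie in $[-1,1]$, and **binary** if they lie in $\{-1,1\}$.

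Throughout, $1\le\gamma\le n^2m$ and $D=\min(\gamma^{2/3},\sqrt{\gamma m},n^2)$. Thus $1\le D\le\min(nm,\gamma)$.

The **density** of $\zeta$ is the maximum, over nonempty $E\subseteq\mathcal E$ and $R\subseteq\mathcal R$, of
$$\frac{|\zeta\cap(E\times R\times E)|}{|E|+|R|}.$$
For real $1\le k\le D$, let $\mathcal Z_k$ be the class of ground truths with at most $\gamma$ facts and density at most $k$.

The class $\mathcal Z_D$ contains *every* ground truth with at most $\gamma$ facts. Indeed, with $a=|E|$ and $b=|R|$, the numerator above is at most $\min(\gamma,a^2b)$. It is therefore at most each of
$$\gamma^{2/3}(a^2b)^{1/3}\le\gamma^{2/3}(a+b),\qquad \sqrt{\gamma a^2b}\le a\sqrt{\gamma m},\qquad a^2b\le n^2b.$$

Besides Hoeffding's inequality, we use three published results.

**Rounding** (Spencer [10], with the reduction of Lovász, Spencer and Vesztergombi [11]). There is $K\ge1$ with the following property. If $G$ has $d$ columns, at most $P$ rows and entries in $[-1,1]$, then for each $w\in[-1,1]^d$ there is $v\in\{-1,1\}^d$ with
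$$\|G(v-w)\|_\infty\le K\sqrt{d\log(2+P/d)}.\tag{1}$$
Such a $v$ can be found in randomized polynomial time [12].

**Symmetrization and contraction** [19]. Let $g_1,\dots,g_d$ be independent, identically distributed bounded random vectors. Let $\varepsilon_l$ be independent uniform signs, independent of the $g_l$. For any bounded set $Y$,
$$\mathbb E\sup_{y\in Y}\Big|\sum_l\big(|g_l\cdot y|-\mathbb E|g_l\cdot y|\big)\Big|\le4\,\mathbb E\sup_{y\in Y}\Big|\sum_l\varepsilon_l\,g_l\cdot y\Big|.\tag{2}$$

**Sign patterns** (Warren [8]). If $f\ge p$, then $f$ real polynomials of degree at most $3$ in $p$ variables realize at most $(12\mathrm e f/p)^p$ sign vectors in $\{-1,1\}^f$.

## 3 Related Work

**Bounds for real embeddings.** ComplEx is fully expressive at size $nm$ [2], and SimplE at size $\min(nm,\gamma+1)$ [1]. Wang, Gemulla and Li [3] give bounds for RESCAL and ComplEx in terms of the sum of the rounding ranks of the individual relations. This sum can be of order $\gamma$. Badreddine, van Krieken and Serafini [5] give a bound in terms of out-degrees when every (head, relation) pair may have an arbitrary vector. They note that the necessary and sufficient size for bilinear models remains unclear. Lower bounds by counting sign patterns go back to Alon, Frankl and Rödl [7]; see Malykhin [9] for tensors.

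**Binary embeddings.** The closest work is that of Kishimoto et al. [4], who introduced binarized CP and proved it fully expressive with size of order $nm$. They reconstruct the $0/1$ tensor exactly. We use the definition of [1], which asks for separation.

**Margins.** Bangachev et al. [6] study real unit-vector embeddings of the matrix of all $k$-sparse rows of length $n$. They show that the optimal margin $\Theta(k^{-1/2})$ takes dimension $\Theta(k\log(n/k))$. Proposition 2(d) is an analogue of their lower bound, proved by a different argument.

The link between density and tensor norms is classical in harmonic analysis, as is the splitting of a set into parts with small slices. See Blei [17] for this work of Littlewood, Bohnenblust and Hille, Varopoulos, and Blei. Such norm estimates do not themselves bound the size. Obtaining a size bound by random sampling or projection, as in [20], costs a logarithm of the number of triples. Our construction avoids this loss.

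**Techniques.** Lemma 1 applies the small-ball approach of Lecué and Mendelson [13] (see also [14]) to row products of random matrices, which were studied by Rudelson [16]. The bounded coefficients in Lemma 2 are an approximate form of Kashin's representation [15]. Lemma 3 adapts the smallest-last ordering of Matula and Beck [18].

## 4 Binary SimplE: The Building Blocks

A **box** is a set $A\times B\times A'$ with $A,A'\subseteq\mathcal E$ and $B\subseteq\mathcal R$. Choosing one of the three positions divides a box into **slices**, one for each value in that position.

For $1\le\kappa\le P$, a **$(\kappa,P)$-piece** is a set $S$ of triples, together with a box containing $S$ and a chosen position. We require each slice to have at most $P$ triples, of which at most $\kappa$ lie in $S$.

**Embedding a piece.** We give random sign vectors to the two unchosen positions and solve for the vectors in the chosen position. The first lemma provides one random choice that works for all slices.

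**Lemma 1.** *Let $I,J$ be nonempty sets with $|I||J|\le P$. Let $1\le\kappa\le P$, $L=\log(2P/\kappa)$ and $d\ge1728^2\kappa L$. Draw $a_l\in\{-1,1\}^I$ and $b_l\in\{-1,1\}^J$ independently and uniformly, and put $g_l=a_l\otimes b_l$ for $l\le d$. With probability at least $1/2$,*
$$\sum_{l=1}^d|g_l\cdot y|\ge\frac d6\|y\|_2\quad\text{for all }y\in\mathbb R^{I\times J}\text{ with }\|y\|_1\le24\sqrt\kappa\,\|y\|_2 .$$

*Proof.* Let $Y=\{y:\|y\|_2=1,\ \|y\|_1\le24\sqrt\kappa\}$. Fix $y\in Y$ and write
$$Z=g_1\cdot y=\sum_i a_1[i]u_i,\qquad u_i=\sum_j b_1[j]y_{ij}.$$
Then $\mathbb EZ^2=1$. The fourth moment of a weighted sum of independent signs is at most three times its squared variance. Using this twice, together with Cauchy–Schwarz, gives
$$\mathbb EZ^4\le3\,\mathbb E\Big(\sum_iu_i^2\Big)^2\le3\Big(\sum_i\sqrt{\mathbb Eu_i^4}\Big)^2\le9 .$$
Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ now yields $\mathbb E|Z|\ge1/3$.

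Let $W=\sum_l\varepsilon_lg_l$ and $\tau=\sqrt{2dL}$. Each coordinate $W_p$ is a sum of $d$ independent uniform signs, so
$$\mathbb E(|W_p|-\tau)_+^2\le\int_0^\infty4u\,\mathrm e^{-(\tau+u)^2/2d}\,du\le4d\,\mathrm e^{-\tau^2/2d}=\frac{2d\kappa}{P}.$$
For $y\in Y$ we have $|W\cdot y|\le\tau\|y\|_1+\big(\sum_p(|W_p|-\tau)_+^2\big)^{1/2}$. Since $L\ge\log 2$, it follows that
$$\mathbb E\sup_{y\in Y}|W\cdot y|\le24\sqrt{2d\kappa L}+\sqrt{2d\kappa}\le36\sqrt{d\kappa L}.$$

The left side of (2) is thus at most $144\sqrt{d\kappa L}\le d/12$. By Markov's inequality, the supremum on that side is at most $d/6$ with probability at least $1/2$. On this event, $\sum_l|g_l\cdot y|\ge d/3-d/6$ for all $y\in Y$. The claim follows by homogeneity. ∎

**Lemma 2.** *There is $C_0$ with the following property. Let $S$ be a $(\kappa,P)$-piece and let $\lambda\ge C_0\sqrt\kappa\log(2P/\kappa)$. Then some binary CP model of size at most $56\lambda\sqrt\kappa$ has score $\psi=0$ outside the box of $S$, and*
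$$|\psi-8\lambda\mathbf 1_S|\le2\lambda/3\quad\text{inside the box}.$$

*Proof.* Identify each slice with $I\times J$, where $I,J$ are the two unchosen sides of the box. Put $L=\log(2P/\kappa)$ and $d=\lceil6\lambda\sqrt\kappa\rceil$. For large $C_0$ we have $1728^2\kappa L\le d\le7\lambda\sqrt\kappa$. Fix $a_l,b_l$ satisfying the conclusion of Lemma 1, and let $G$ be the matrix with columns $g_l$.

*Bounded coefficients.* Let $x\in\{0,1\}^{I\times J}$ be the indicator of $S$ in one slice. We claim that $\lambda x$ lies in the compact convex set
$$G[-1,1]^d+\tfrac{\lambda}{24}[-1,1]^{I\times J}.$$
By the separation theorem, it suffices to show that every $y$ satisfies
$$\lambda\,x\cdot y\le\sum_l|g_l\cdot y|+\tfrac\lambda{24}\|y\|_1 .$$
The left side is at most $\lambda\sqrt\kappa\|y\|_2$. If $\|y\|_1>24\sqrt\kappa\|y\|_2$, the second term on the right is at least this large. Otherwise the first term is, by Lemma 1. Hence there is $w\in[-1,1]^d$ with $\|Gw-\lambda x\|_\infty\le\lambda/24$.

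*Binary coefficients.* Since $d\ge\kappa$, we have $\log(2+P/d)\le2L$. By (1), some $v\in\{-1,1\}^d$ satisfies
$$\|G(v-w)\|_\infty\le K\sqrt{14\lambda\sqrt\kappa L}\le K\lambda\sqrt{14/C_0}\le\lambda/24,$$
provided $C_0$ is large enough. Assign $v$ to the element indexing the slice, and do the same for every slice. Assign $(a_l[i])_{l\le d}$ to $i\in I$ and $(b_l[j])_{l\le d}$ to $j\in J$. Head and tail vectors are separate parameters, so these assignments do not conflict. On the box, the resulting score is within $\lambda/12$ of $\lambda\mathbf 1_S$.

*Cancellation outside the box.* For each $(\sigma_1,\sigma_2,\sigma_3)\in\{-1,1\}^3$, extend this model by filling all unassigned head, relation and tail vectors with the constants $\sigma_1,\sigma_2,\sigma_3$ respectively. Concatenate the eight extensions. Scores inside the box are multiplied by $8$. For a triple outside the box, the score in each extension is a fixed number times a fixed nonempty product of distinct $\sigma_i$. These eight scores sum to zero. ∎

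**Splitting a ground truth into pieces.** The logarithm in Lemma 2 grows with the size of a slice. The next lemma arranges for pieces with large slices to have few facts per slice.

**Lemma 3.** *Every $\zeta\in\mathcal Z_k$ can be partitioned into pieces, grouped in stages $j=0,1,\dots$, such that every triple lies in the boxes of at most three pieces. Stage $j$ consists of at most three $(\kappa_j,P_j)$-pieces, where*
$$\kappa_j=4k\,2^{-j},\qquad P_j=4^{j+1}k\,(D/k)^3 .$$
*Stages with $\kappa_j<1$ have no pieces.*

*Proof.* Start with $E=\mathcal E$ and $R=\mathcal R$, and call a fact *remaining* if it lies in $E\times R\times E$. Repeat the following step until $E$ or $R$ is empty. If $|E|\ge|R|$, delete an entity that occurs in the fewest remaining facts. Otherwise delete a relation that does. The deleted element *owns* the facts that disappear with it. Every fact receives exactly one owner.

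Let $s=\max(|E|,|R|)$ just before a step. At most $\min(2ks,\gamma)$ facts remain, and each involves at most two entities and one relation. The deleted element therefore owns at most $\min(4k,2\gamma/s)$ facts.

Put $N=\gamma/k$. The stage of the step is the least $j\ge0$ with $s\le2^jN$. For $j\ge1$ we have $s>2^{j-1}N$. So, for every $j\geq 0$, an element deleted in stage $j$ owns at most $\kappa_j$ facts. In particular, stages with $\kappa_j<1$ can be discarded.

Let $U_j$ and $V_j$ be the entities and relations deleted in stage $j$. We form the following pieces, omitting those for which $U_j$ or $V_j$ is empty.

- Let $(E,R)$ be the sets just before the first entity deletion of the stage. The facts whose owner is in $U_j$ and is their head form a piece with box $U_j\times R\times E$, sliced by head. The other facts with owner in $U_j$ form a piece with box $E\times R\times U_j$, sliced by tail.
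- Let $(E,R)$ be the sets just before the first relation deletion of the stage. The facts with owner in $V_j$ form a piece with box $E\times V_j\times E$, sliced by relation.

By the deletion rule, in each case a slice has $|E|\min(|E|,|R|)$ triples. This is at most
$$\min(s^2,sm,n^2)\le4^j\min(N^2,Nm,n^2)=4^jk\min\Big(\frac{\gamma^2}{k^3},\frac{\gamma m}{k^2},\frac{n^2}{k}\Big).$$
According to which term defines $D$, the last minimum is at most $(D/k)^3$, $(D/k)^2$ or $D/k$. As $k\le D$, each slice has at most $P_j$ triples.

Finally, the sets $U_j$ are disjoint, and so are the sets $V_j$. A triple therefore lies in at most one box of each of the three kinds. ∎

## 5 Theoretical Analyses

### 5.1 Full Expressiveness

The following proposition is our main result.

**Proposition 1.** *Let $1\le k\le D$ and $\mu\ge1$. Every $\zeta\in\mathcal Z_k$ is represented with margin $\mu$ by a binary SimplE model of size at most*
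$$C\big(k\log(2D/k)+\mu\sqrt k\big).$$
*The model has relative margin at least $c/\sqrt k$. The same statements hold for CP.*

*Proof.* Take the pieces of Lemma 3. Since $P_j/\kappa_j=8^j(D/k)^3$ and $(j+1)2^{-j/2}\le3/2$ for integers $j\ge0$,
$$\sqrt{\kappa_j}\,\log(2P_j/\kappa_j)\le6(j+1)2^{-j/2}\sqrt k\log(2D/k)\le9\sqrt k\log(2D/k).$$
Lemma 2 therefore applies to every piece with the common value
$$\lambda=\big\lceil9C_0\sqrt k\log(2D/k)+\mu\big\rceil .$$
Concatenate the resulting models. The total size is at most
$$3\sum_{j\ge0}56\lambda\sqrt{\kappa_j}=336\,\lambda\sqrt k\sum_{j\ge0}2^{-j/2}=O(\lambda\sqrt k).$$

The pieces partition $\zeta$, and each triple lies in at most three boxes. The total score is thus within $2\lambda$ of $8\lambda\mathbf 1_\zeta$ on every triple. Append $4\lambda$ coordinates in which all entity entries are $1$ and all relation entries are $-1$. We obtain a binary CP model $(h_e,w_r,t_e)$ of size $O(\lambda\sqrt k)$. Its score $\psi$ is at least $2\lambda$ on facts and at most $-2\lambda$ elsewhere.

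For SimplE, use the entity vectors $[h_e;h_e]$ and $[t_e;t_e]$, and set
$$v_r=[w_r;w_r],\qquad v_{r^{-1}}=[w_r;-w_r].\tag{3}$$
The inverse term vanishes, so $\phi=\psi$. Both models have margin $2\lambda\ge\mu$ and size $O(\lambda\sqrt k)$, which proves all the claims. ∎

The next proposition shows that each term in the bound is necessary, and that the relative margin is optimal.

**Proposition 2.** *Let $1\le k\le D$ and $0<\alpha\le1$. Each of the following statements holds for some $\zeta\in\mathcal Z_k$.*

*(a) Every real SimplE model representing $\zeta$ has size at least $ck$.*

*(b) Every binary SimplE model representing $\zeta$ has size at least $ck\log(2D/k)$.*

*(c) For every $\mu>0$, every bounded SimplE model representing $\zeta$ with margin $\mu$ has size at least $\mu\sqrt{k/24}$.*

*(d) Every bounded SimplE model representing $\zeta$ with relative margin at least $\alpha/\sqrt k$ has size at least $ck\log(2D/k)/\log(2/\alpha)$.*

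*Proof.* We first construct a large family of ground truths. Let $N=\gamma/k\ge1$, and put
$$a=\min(n,\lceil N\rceil),\quad b=\min(m,\lceil N\rceil),\quad s=\max(a,b),\quad P=a\min(a,b).$$
The definition of $D$ gives $n\ge\sqrt D$, $N\ge\gamma/D\ge\sqrt D$, $Nm\ge\gamma m/D\ge D$ and $nm\ge D$. Hence $P\ge D$.

Fix a box $E\times R\times E$ with $|E|=a$ and $|R|=b$. Slice it by head if $a\ge b$, and by relation otherwise. There are $s$ slices of $P$ triples each. Select $s'=\lceil s/2\rceil$ of them and put $q=\lfloor k\rfloor$. Let $\mathcal F$ consist of the ground truths with at most $q$ facts in each selected slice and no other facts.

Since $s\le\lceil N\rceil\le2\lfloor N\rfloor$, we have $qs'\le\gamma$. Each member of $\mathcal F$ has at most $q$ facts per head or at most $q$ facts per relation, so its density is at most $q$. Thus $\mathcal F\subseteq\mathcal Z_k$. A selected slice can be filled in at least $\max(2^q,(P/q)^q)\ge(2P/q)^{q/2}$ ways. Therefore
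$$\log|\mathcal F|\ge ks\Lambda/8,\qquad\text{where }\Lambda=\log(2P/k)\ge\log(2D/k).\tag{4}$$
Also fix $\zeta_0\in\mathcal F$ with exactly $f=qs'\ge ks/4$ facts. All subsets of $\zeta_0$ belong to $\mathcal F$.

In (a), (b) and (d), we suppose that every member of $\mathcal F$ has a model of the stated kind of size at most $d$, and we bound $d$ from below. Shorter models are padded with zeros. The scores on the box depend on $2d(a+b)\le4ds$ parameters.

(a) The scores of the $f$ triples of $\zeta_0$ are cubic polynomials in $p=4ds$ variables, and they realize all $2^f$ sign vectors. Since $2^x>12\mathrm ex$ for $x\ge9$, Warren's theorem forces $f<9p$. Hence $d>k/144$.

(b) Distinct members of $\mathcal F$ need distinct parameters on the box, so $3^{4ds}\ge|\mathcal F|$. Now apply (4).

(c) Choose independent uniform signs $\sigma_{ere'}$ for the triples of $\zeta_0$. For $x,y\in\mathbb R^E$ and $w\in\mathbb R^R$, put
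$$T(x,w,y)=\sum_{(e,r,e')\in\zeta_0}\sigma_{ere'}\,x[e]\,w[r]\,y[e'].$$
For fixed sign vectors $x,w,y$, Hoeffding's inequality gives $\Pr(T>\sqrt{6fs})\le\mathrm e^{-3s}$. There are at most $8^s<\mathrm e^{3s}$ choices of these vectors. So for some $\sigma$ we have $T\le\sqrt{6fs}$ at all of them. By multilinearity, the same bound holds whenever all entries lie in $[-1,1]$.

Let $\zeta$ consist of the triples of $\zeta_0$ with $\sigma_{ere'}=1$. The score of a bounded SimplE model of size $d$ is half a sum of $2d$ products $x[e]w[r]y[e']$ with entries in $[-1,1]$. If the model represents $\zeta$ with margin $\mu$, then
$$f\mu\le\sum_{(e,r,e')\in\zeta_0}\sigma_{ere'}\,\phi(e,r,e')\le d\sqrt{6fs}.$$
This gives $d\ge\mu\sqrt{k/24}$.

(d) We round the models to a coarse grid and count. Before padding a model of size $d'\le d$, repeat its coordinates $\lfloor d/d'\rfloor$ times. Every model then has size $d$ and margin $\alpha d/(2\sqrt k)$. Put $\theta=d/(k\Lambda)$. We may assume $\theta\le1$. The margin equals $\frac\alpha2\sqrt{\theta d\Lambda}$.

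Write $\phi(e,r,e')=\frac12\langle x_e,w_r,y_{e'}\rangle$, where
$$x_e=[h_e;t_e],\qquad w_r=[v_r;v_{r^{-1}}],\qquad y_e=[t_e;h_e].$$
We treat $(x_e)_{e\in E}$, $(w_r)_{r\in R}$ and $(y_e)_{e\in E}$ as three separate families and round them in turn. Let $Q=18K/(\alpha\sqrt\theta)$. A family of $u$ vectors is rounded to multiples of $1/Q_u$ in $[-1,1]$, where $Q_u=\lceil Qs/u\rceil$.

One vector of this family affects $sP/u$ scores in the box, linearly and with coefficients in $[-\frac12,\frac12]$. Different vectors of the family affect different scores. Write each entry as the midpoint of a grid interval plus $z/(2Q_u)$ with $|z|\le1$, and apply (1) to the numbers $z$. Each score changes by at most
$$\frac{K}{4Q_u}\sqrt{2d\log\Big(2+\frac{sP}{2ud}\Big)}\le\frac KQ\sqrt{d\log(2+P/d)}\le\frac KQ\sqrt{8d\Lambda}.$$
The first inequality uses $s/u\ge1$ and $\log(2+\beta z)\le\beta\log(2+z)$ for $\beta\ge1$, $z\geq 0$. The second uses $d>k/144$, from (a).

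The three roundings together change a score by less than $9K\sqrt{d\Lambda}/Q$, which equals the margin. All signs on the box are therefore preserved.

A rounded family has at most $(5Qs/u)^{2du}\le(5\mathrm eQ)^{2ds}$ possible values, because $(s/u)^u\le\mathrm e^s$. Hence $|\mathcal F|\le(5\mathrm eQ)^{6ds}$. With (4), this gives
$$\frac1{48}\le\theta\log\frac{90\mathrm eK}{\alpha\sqrt\theta}\le\theta\log\frac{90\mathrm eK}{\alpha}+\sqrt\theta .$$
One of the last two terms is at least $1/96$, so $\theta\ge c/\log(2/\alpha)$. ∎

Taking $k=D$ in Propositions 1 and 2 removes the condition on density.

**Corollary 1.** *The least size that suffices for SimplE to represent every ground truth with at most $\gamma$ facts is*
$$\Theta\Big(\min\big(\gamma^{2/3},\ \sqrt{\gamma|\mathcal R|},\ |\mathcal E|^2\big)\Big),$$
*both for real models and for binary models. If margin $\mu\ge1$ is required, the least size is $\Theta(D+\mu\sqrt D)$, both for bounded models and for binary models.*

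**Example 1.** Let $m=n$ and $\gamma=n^2$. The bound of [1] is $n^2$ entries per vector. Corollary 1 gives $O(n^{4/3})$ bits per vector with margin $n^{2/3}$. Arbitrary real entries cannot reduce the order of this size. At this size, entries in $[-1,1]$ cannot increase the order of the margin.

For smaller densities, Propositions 1 and 2(b,c) show that the optimal binary size for $\mathcal Z_k$ is $\Theta(k\log(2D/k)+\mu\sqrt k)$. By Proposition 2(d), bounded real models cannot remove the logarithm while keeping a relative margin of the optimal order $1/\sqrt k$.

### 5.2 Incorporating Background Knowledge

Call $r'\in\mathcal R$ an *inverse* of $r$ in $\zeta$ if $(e,r,e')\in\zeta\iff(e',r',e)\in\zeta$ for all $e,e'$. A symmetric relation is its own inverse. Kazemi and Poole [1] encode this knowledge by the ties $v_{r^{-1}}=v_{r'}$ and $v_{r'^{-1}}=v_r$. These ties cost nothing in our construction.

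**Proposition 3.** *The SimplE model in Proposition 1 can be chosen to satisfy the ties for all symmetric relations and all inverse pairs of $\zeta$ simultaneously.*

*Proof.* Take the CP model from the proof of Proposition 1. Whenever several relations hold for exactly the same pairs of entities, give all of them the vector $w_r$ of one of them. The model still has margin $2\lambda$.

Use (3), except that $v_{r^{-1}}=[w_{r'};w_{r'}]$ when $r$ has an inverse $r'$. All inverses of $r$ have the same vector, so this is well defined, and every tie holds. For such a relation,
$$\phi(e,r,e')=\psi(e,r,e')+\psi(e',r',e).$$
Both terms have the correct sign and absolute value at least $2\lambda$. ∎

The anti-symmetry tie $v_{r^{-1}}=-v_r$ of [1] forces $\phi(e,r,e)=0$ at every size. It is therefore incompatible with a positive margin on all triples.

### 5.3 Time Complexity and Parameter Growth

Given $\zeta$, $k$ and $\mu$, the model of Proposition 1 can be built in expected time polynomial in $n$, $m$ and $\mu$. Lemma 3 is a greedy procedure. For each piece, we draw the signs of Lemma 1 and solve one linear feasibility problem per slice to find $w$. If some problem is infeasible we draw again, and the expected number of draws is at most two. We then apply the algorithm of [12] to each slice, repeating until (1) holds.

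With $k=D$ and $\mu=\sqrt D$, the model occupies $O((n+m)D)$ bits, and a prediction takes $O(D)$ operations on signs.

The margin also protects against corrupted memory. Suppose fewer than $\mu/6$ entries are flipped in every embedding vector. A score involves six vectors, so fewer than $\mu$ of its products change. Each changed product moves the score by $1$, and hence no prediction changes.

## 6 Conclusion

We determined, up to absolute constants, the size at which binary SimplE is fully expressive, for all numbers of entities, relations and facts, all densities and all margins. In the worst case, one bit per entry achieves both the optimal size and the optimal margin of real embeddings. Our constants are large, and the results concern representation of a given ground truth rather than prediction of unseen links. Questions for future work include: 1- finding the sharp constants, 2- determining the optimal size for $\mathcal Z_k$ when $k$ is much smaller than $D$ and each entry has a growing number of bits, and 3- deciding whether gradient-based training reaches these bounds.
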